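# Unsupervised Domain Adaptation with an Unobservable Source Subpopulation and an Unknown Background Transformation

Claude

*Autonomous unpublished manuscript*

## Abstract

Ying et al. (2026) consider domain adaptation with a binary label $Y$ and a binary background $A$, where the source contains no example with $(Y,A)=(1,1)$. To identify the size of this subpopulation in the target, they set the background $A=0$ aside and assume an anchor set. We ask whether the background that was set aside can replace the anchor set. It can, if the background acts on the features by a transformation that preserves the information about the label. The transformation is unknown, otherwise arbitrary, and never estimated. For any number of labels and backgrounds, we determine exactly which patterns of missing subpopulations are identifiable in this model. In the binary setting, we derive the semiparametric efficiency bound for the missing proportion and attain it with black-box classifiers. If these classifiers have error $r$, the minimax error is of order $n^{-1/2}+r^2$. When labeled negatives are abundant, our bound equals that of an oracle who knows the transformation. For estimating the proportion, a labeled waterbird on land is then worth exactly one labeled waterbird on water.

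**Key Words:** Structured missingness, Mixture proportion estimation, Comparison of experiments, Semiparametric efficiency

## 1 Introduction

Unsupervised domain adaptation (UDA) uses a labeled source to predict labels in an unlabeled target. Ying et al. (2026) introduced a version in which one label–background combination never occurs in the source. In their Waterbirds example, the source shows both kinds of birds on land ($A=0$), but only landbirds on water ($A=1$).

Their formula for prediction on water requires the target proportion of waterbirds on water. They treat its identification as a positive-unlabeled problem within the stratum $A=1$, and invoke an *anchor set*, a region that contains landbirds and no waterbirds. Their proportion estimator and its guarantees concern the other stratum. The anchor set condition is restrictive: it fails in their Gaussian simulation, where all densities are positive.

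However, this setting contains something that a positive-unlabeled problem lacks. It has a second background, in which we can measure how far apart the two classes are. Suppose that the background changes how the classes look, but not how well they can be told apart. Then any loss of separation between the landbirds and the target sample on water is due to mixing, and it measures the missing proportion.

This observation is elementary, and we develop the statistical theory that follows from it. Our contributions are as follows.

- We characterize the identifiable patterns of missing subpopulations, with no anchor sets (Theorem 1). If the background may destroy information, we give the sharp identified set (Proposition 1).
- We construct an asymptotically normal estimator of the missing proportion and prove that it is semiparametrically efficient (Theorems 2 and 3). We also bound the cost of not knowing the transformation (Corollary 1).
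- We establish the minimax rate $n^{-1/2}+r^2$ for classifiers with error $r$, locally at every atomless model (Theorem 4).

## 2 Related Work

**Mixture proportion estimation.** Most methods assume irreducibility, under which convergence can be arbitrarily slow (Blanchard et al., 2010). Rates near $n^{-1/2}$ are known when an anchor region can be located (Scott, 2015; Ramaswamy et al., 2016; Garg et al., 2021). Alternatives use a tight upper bound on the posterior (Zhu et al., 2023), a parametric density ratio (Liu et al., 2024), or conditional independence between features (Hirose et al., 2026). Zhu et al. also obtain their bound from a second labeled domain, by comparing posteriors pointwise on a common support. We need none of these structures, and our backgrounds may have disjoint supports.

**Invariant discriminatory power.** A common ROC curve across strata is a familiar modeling device (Huang et al., 2013), and the affine effect of contamination on an ROC curve is known (Jain et al., 2017). The closest idea is due to Tasche (2025), who suggests estimating a prevalence by holding the AUC fixed. There, the target posterior must be a specified one-parameter function of the source posterior. We assume no pointwise relation between posteriors.

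**Unknown transformations.** Zhang et al. (2013) combine label shift with location-scale transformations. Athey and Imbens (2006) recover the fourth cell of a two-by-two design under a monotone transformation of a scalar outcome. Here the features are multivariate, and the transformation itself is generally not identifiable.

**Functional estimation.** We use Savage's (1971) representation of proper scoring rules, cross-fitting (Chernozhukov et al., 2018), and the structure-agnostic minimax framework of Balakrishnan et al. (2023).

## 3 Problem Setup and Notation

Let $P_{ya}$, with density $p_{ya}$ relative to a dominating measure, be the law of $X\in\mathbb R^q$ given $(Y,A)=(y,a)$. As in Ying et al. (2026), it is the same in the source ($R=1$) and the target ($R=0$). Define
$$\theta_a=\mathrm{pr}(Y=1\mid A=a,R=0)\in(0,1),\qquad Q_a=(1-\theta_a)P_{0a}+\theta_aP_{1a}.$$
The parameter of interest is $\theta_1$. Their proportion $\beta_{11}$ equals $\theta_1\,\mathrm{pr}(A=1\mid R=0)$.

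Conditionally on the group sizes, we observe the five independent samples of Table 1. Their sizes satisfy $n_j/n\to\lambda_j\in(0,\infty)$.

**Table 1: Data structure.**

| Domain | Sample $j$ | Law $F_j$ | Background $a_j$ | Fraction $t_j$ with $Y=1$ |
|---|---|---|---|---|
| Source | $00$ | $P_{00}$ | 0 | $0$ |
| Source | $10$ | $P_{10}$ | 0 | $1$ |
| Source | $01$ | $P_{01}$ | 1 | $0$ |
| Target | $\cdot0$ | $Q_0$ | 0 | $\theta_0$ |
| Target | $\cdot1$ | $Q_1$ | 1 | $\theta_1$ |

**Assumption 1.** We have $P_{00}\ne P_{10}$, and there are Markov kernels $\Gamma,\Gamma'$ with $P_{y0}\Gamma=P_{y1}$ and $P_{y1}\Gamma'=P_{y0}$ for $y=0,1$.

The assumption holds if one background is the image of the other under any injective measurable map that does not depend on the label. It also holds in an idealized Waterbirds construction. There, a bird whose law depends only on $Y$ is pasted on an independent scene whose law depends only on $A$, and the bird can be recovered from the image. Assumption 1 neither implies nor follows from the anchor set condition.

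Write $Ph=\int h\,dP$, let $\|\cdot\|_P$ be the $L^2(P)$ norm, and let $\mathrm{ROC}_{P,Q}(t)=\max\{Q\psi:0\le\psi\le1,\ P\psi=t\}$. We use two results of Blackwell (1951, 1953).

- **(B1)** Some kernel sends $(P,Q)$ to $(P',Q')$ if and only if $\mathrm{ROC}_{P,Q}\ge \mathrm{ROC}_{P',Q'}$.
- **(B2)** Kernels exist in both directions if and only if the law of the *balanced posterior* $q/(p+q)$ under $(P+Q)/2$ is the same for the two pairs.

The balanced posteriors in our problem, and their reference measures, are
$$S_a=\frac{p_{1a}}{p_{0a}+p_{1a}},\quad M_a=\frac{P_{0a}+P_{1a}}2,\qquad U=\frac{q_1}{p_{01}+q_1},\quad N=\frac{P_{01}+Q_1}2 .$$
Both $S_0$ and $U$ can be learned by ordinary classification. Up to a rescaling of the odds, they are the functions $\xi_0$ and $1-\kappa$ of Ying et al.

By (B2), the law $\mu$ of $S_a$ under $M_a$ does not depend on $a$. It has mean $1/2$ and variance $\sigma^2>0$. Put
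$$e_t(s)=2\{ts+(1-t)(1-s)\},\qquad d\mu_t=e_t\,d\mu,\qquad \Delta(g)=\mu_1g-\mu_0g .$$
Then $dF_j=e_{t_j}(S_{a_j})\,dM_{a_j}$, and $S_{a_j}$ has law $\mu_{t_j}$ under $F_j$. We write $\mathrm{Var}_t$ for the variance under $\mu_t$.

## 4 Proposed Methodology

All proofs for this section are in Appendix A.1.

### 4.1 The anchor benchmark

Methods based on an anchor set or on irreducibility estimate
$$\theta_{\rm anc}=1-\operatorname{ess\,inf}\frac{q_1}{p_{01}}=\theta_1\Big(1-\operatorname{ess\,inf}\frac{p_{11}}{p_{01}}\Big),$$
where the infima are under $P_{01}$. They are inconsistent whenever $p_{11}/p_{01}$ is bounded away from zero.

### 4.2 Model adaptation from source to target

**Proposition 1.** *(i) Under Assumption 1,*
$$\theta_1=\frac{\mathrm{TV}(Q_1,P_{01})}{\mathrm{TV}(P_{10},P_{00})}=\frac{N|2U-1|}{M_0|2S_0-1|}.\tag{1}$$
*(ii) Assume only that $\Gamma$ exists and that $Q_1\neq P_{01}$. The set of values of $\theta_1$ compatible with the observable laws is exactly $[\theta_*,1)$, where*
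$$\theta_*=\sup_{0<t<1}\frac{\mathrm{ROC}_{P_{01},Q_1}(t)-t}{\mathrm{ROC}_{P_{00},P_{10}}(t)-t}.$$
*Moreover $\theta_*\ge\theta_{\rm anc}$, with equality if $P_{00}$ and $P_{10}$ are mutually singular.*

Once $\theta_1$ is known, the predictive probability in the incomplete background is
$$\eta_1(x)=\mathrm{pr}(Y=1\mid x,A=1,R=0)=1-(1-\theta_1)\frac{1-U(x)}{U(x)}.\tag{2}$$
We also have $S_1=\Psi(U,\theta_1)$, where
$$\Psi(u,\theta)=\frac{z_+}{z_++\theta(1-u)},\qquad z=u-(1-\theta)(1-u).$$

### 4.3 Model identification considerations

Consider now $K\geq 2$ labels and finitely many backgrounds. In background $a$, the source reveals $P_{ya}$ for $y$ in a set $O_a$, and the target reveals $Q_a=\sum_y\theta_{ya}P_{ya}$. We assume that all $\theta_{ya}$ are positive and that the $K$ laws in each background are linearly independent. Assumption 1 is imposed between any two backgrounds, for all labels.

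Call the pattern $(O_a)$ *identifying* if, in every such model, the observable laws determine all $P_{ya}$ and $\theta_{ya}$.

**Theorem 1.** *A pattern is identifying if and only if each background misses at most one label and*

- *for $K=2$, each label is observed in some background;*
- *for $K\ge3$, each pair of labels is observed together in some background.*

No background needs to be complete. For $K=2$, the source may even have a perfect spurious correlation between label and background.

### 4.4 Estimating parameters of interest

Equation (1) matches one divergence across the backgrounds. Assumption 1 matches all of them, so we may choose the one that gives the smallest variance.

Given polynomials $\varphi$ and $k$ on $[0,1]$, define
$$g=\varphi+(1-s)\varphi',\qquad v=s\varphi'-\varphi,\tag{3}$$
and assign one function to each sample:
$$\begin{aligned}h_{\cdot1}&=g,& h_{01}&=-(1-\theta_1)g-\theta_1v,\\ h_{\cdot0}&=k,& h_{10}&=-\theta_1g-\theta_0k,\qquad h_{00}=\theta_1v-(1-\theta_0)k.\end{aligned}\tag{4}$$
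Here $\varphi$ selects the divergence, and $k$ makes use of the unlabeled data with $A=0$. Call $(\varphi,k)$ *normalized* if $\Delta(g)=1$ and $\Delta(k)=0$. Define
$$V(h)=\sum_j\lambda_j^{-1}\mathrm{Var}_{t_j}(h_j),\qquad V^*=\inf\{V(h):(\varphi,k)\text{ normalized}\}.$$

The next lemma shows that, for a normalized pair, (4) corrects a pilot estimate up to second-order terms.

**Lemma 1.** *Suppose Assumption 1 holds. Let $\widehat S_0,\widehat S_1$ be any measurable functions with values in $[0,1]$. Build $h$ by (4), with any $\tilde\theta_a\in[0,1]$ in place of $\theta_a$. Then*
$$\begin{aligned}\tilde\theta_1+\sum_jF_jh_j(\widehat S_{a_j})-\theta_1={}&(\theta_1-\tilde\theta_1)\{(P_{11}-P_{01})g(\widehat S_1)-1\}\\&+(\theta_0-\tilde\theta_0)(P_{10}-P_{00})k(\widehat S_0)+\mathcal E,\end{aligned}$$
*where $|\mathcal E|\le\|\varphi''\|_\infty\sum_a\|\widehat S_a-S_a\|_{M_a}^2$.*

**Algorithm 1.** Split each sample into three equal folds. Hats on measures denote empirical versions on the current fold.

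1. On fold 1, train classifiers $\widehat S_0$ and $\widehat U$ with values in $[0,1]$.
2. On fold 2, compute the following pilots, clipped to $[0,1]$, and set $\widehat S_1=\Psi(\widehat U,\tilde\theta_1)$:
$$\tilde\theta_1=\frac{\widehat N|2\widehat U-1|}{\widehat M_0|2\widehat S_0-1|},\qquad\tilde\theta_0=\frac{(\widehat Q_0-\widehat P_{00})\widehat S_0}{(\widehat P_{10}-\widehat P_{00})\widehat S_0}.$$
3. On fold 2, let $\widehat\mu_y$ be the empirical law of $\widehat S_0$ in sample $y0$, and let $\widehat\mu_t=(1-t)\widehat\mu_0+t\widehat\mu_1$. Form $\widehat\Delta$ and $\widehat V$ from these laws and the pilots.
4. Minimize $\widehat V$ over $(\varphi,k)$ of degree at most $\log n$, subject to
$$\widehat\Delta(g)=1,\quad\widehat\Delta(k)=0,\quad\varphi(0)=\varphi'(0)=k(0)=0,\quad\|\varphi''\|_\infty,\|k'\|_\infty\le\log n.$$
Let $\widehat h$ be given by (4) with the minimizer and the pilots.
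5. On fold 3, compute $\tilde\theta_1+\sum_j\widehat F_j\widehat h_j(\widehat S_{a_j})$.
6. Rotate the folds and output the average $\widehat\theta_1$ of the three results.

Step 4 is a convex program. If any step is undefined or infeasible, the output is $1/2$.

## 5 Theoretical Results

All proofs for this section are in Appendix A.2.

**Assumption 2.** The classifiers satisfy $\|\widehat S_0-S_0\|_{M_0}+\|\widehat U-U\|_N=O_p(r_n)$, where $\sqrt n\,r_n^2\log n\to0$.

**Theorem 2.** *Under Assumptions 1 and 2,*
$$\sqrt n(\widehat\theta_1-\theta_1)\to\mathcal N(0,V^*)$$
*in distribution, and the minimum in Step 4 converges in probability to $V^*$. The estimator is regular along every submodel satisfying Assumption 1 in which the $F_j$ are differentiable in quadratic mean and the $\theta_a$ are differentiable.*

**Remark 1.** Theorem 2 yields Wald intervals for the missing proportion. Also, the positive part of (2) is Lipschitz in $(U,\theta_1)$ when $\theta_1$ is bounded away from one. Its plug-in estimate therefore has $L^2(Q_1)$ error $O_p(r_n+n^{-1/2})$.

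We next show that the variance cannot be improved.

**Assumption 3.** The law $\mu$ is concentrated on an open interval $I\subseteq(0,1)$, where it has a positive, continuously differentiable density $f$.

**Theorem 3.** *Under Assumptions 1 and 3, $V^*$ is the semiparametric efficiency bound. In particular, for every $V<V^*$ there is a one-parameter submodel through the truth, satisfying Assumption 1, along which every estimator sequence $T_n$ obeys*
$$\lim_{C\to\infty}\liminf_{n\to\infty}\sup_{|\varepsilon|\le C/\sqrt n}nE_\varepsilon(T_n-\theta_1^\varepsilon)^2\ge V.$$

To interpret $V^*$, consider an oracle who knows an invertible map between the backgrounds. The oracle turns every example from $P_{10}$ into one from $P_{11}$ and pools the negatives. This leaves an ordinary label shift problem, whose efficiency bound is
$$V_{\rm or}=\inf_{g,k}\left\{\frac{\mathrm{Var}_{\theta_1}g}{\lambda_{\cdot1}}+\frac{\mathrm{Var}_{\theta_0}k}{\lambda_{\cdot0}}+\frac{\mathrm{Var}_1(\theta_1g+\theta_0k)}{\lambda_{10}}+\frac{\mathrm{Var}_0\{(1-\theta_1)g+(1-\theta_0)k\}}{\lambda_{00}+\lambda_{01}}\right\}.\tag{5}$$
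The infimum is over $g,k\in L^2(\mu)$ with $\Delta(g)=1$ and $\Delta(k)=0$.

**Corollary 1.** *Under Assumption 1,*
$$1\le\frac{V^*}{V_{\rm or}}\le\frac{9}{\min(\theta_1,1-\theta_1)}\sum_{j\ne\cdot0}\frac{\lambda_{\cdot1}}{\lambda_j}.$$
*Moreover, $V^*/V_{\rm or}\to1$ as $\lambda_{00},\lambda_{01}\to\infty$ with all other quantities fixed.*

Thus the cost of not knowing the transformation is bounded independently of the feature distributions, and it can be paid entirely with additional negatives.

Finally, we determine how accurate the classifiers must be. Fix a reference model satisfying Assumption 1, and give its $S_0$ and $U$ to the statistician as pretrained classifiers. Let $\mathcal P(r)$ consist of the models, marked by primes, that satisfy Assumption 1 and
$$\|S_0-S_0'\|_{M_0'}\le r,\quad\|U-U'\|_{N'}\le r,\quad\theta_1'\ge\tfrac12\theta_1,\quad\mathrm{TV}(P'_{10},P'_{00})\ge\tfrac12\mathrm{TV}(P_{10},P_{00}).$$

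**Theorem 4.** *For every reference model with $N$ atomless, there are $c,C,r_0>0$ such that, whenever $n^{-1/2}\le r\le r_0$,*
$$c(n^{-1/2}+r^2)\le\inf_T\sup_{\mathcal P(r)}E|T-\theta_1'|\le C(n^{-1/2}+r^2).$$

**Remark 2.** In this framework, root-$n$ estimation is possible exactly when $r=O(n^{-1/4})$. Assumption 2 is therefore necessary up to its logarithmic factor.

## 6 A Synthetic Example

We examine the simulation design of Ying et al. (2026) analytically. There, $P_{00},P_{10},P_{01},P_{11}$ are Gaussians with identity covariance, centered at the four coordinate vectors of $\mathbb R^4$, and $\theta_0=\theta_1=1/2$. A coordinate permutation verifies Assumption 1. Assumption 3 holds because $S_0$ is the logistic function of $x_2-x_1$. With classifiers satisfying Assumption 2, Algorithm 1 is therefore root-$n$ efficient.

The anchor set condition alone gives no polynomial rate near this design. Let $L=p_{11}/p_{01}$, which is lognormal, and choose $\ell_n$ with $P_{01}(L\le\ell_n)=n^{-2}$. Then $\ell_n=n^{-o(1)}$. For $\ell\in\{\ell_n,\ell_n/2\}$, replace $q_1$ by the density proportional to
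$$p_{01}\{1+\max(L,\ell)\}=(1+\ell)p_{01}+(L-\ell)_+\,p_{01}.$$
This decomposition has the anchor set $\{L\le\ell\}$ and missing proportion $(1-\ell)/2+O(n^{-2})$. For both values of $\ell$, the law of the full data is within total variation $O(1/n)$ of the original one. Yet the two proportions differ by $n^{-o(1)}$.

## 7 Discussions and Conclusions

A fully observed background can replace the anchor set, and it does so efficiently without any estimate of the map between backgrounds.

Assumption 1 is substantive, since it says that the classes are equally distinguishable in both backgrounds. It concerns the features actually used, and a lossy embedding may break it. Unlike irreducibility, it restricts the observable laws: the ratio in Proposition 1(ii) must be constant in $t$. If the incomplete background is only known to be a degraded version of the complete one, that proposition still gives the best possible lower bound.

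Our estimation results are asymptotic and concern the binary design. Numerical evaluation, and efficient estimation for the other patterns of Theorem 1, remain open.

## References

- Athey, S. and Imbens, G. (2006). Identification and inference in nonlinear difference-in-differences models. *Econometrica* 74.
- Balakrishnan, S., Kennedy, E. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.
- Blackwell, D. (1951). Comparison of experiments. *Proc. Second Berkeley Symposium*.
- Blackwell, D. (1953). Equivalent comparisons of experiments. *Ann. Math. Statist.* 24.
- Blanchard, G., Lee, G. and Scott, C. (2010). Semi-supervised novelty detection. *JMLR* 11.
- Chernozhukov, V. et al. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* 21.
- Garg, S., Wu, Y., Smola, A., Balakrishnan, S. and Lipton, Z. (2021). Mixture proportion estimation and PU learning: a modern approach. *NeurIPS*.
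- Hirose, Y., Narahara, A. and Kanamori, T. (2026). Mixture proportion estimation and weakly-supervised kernel test for conditional independence. arXiv:2604.07191.
- Huang, Y., Pepe, M. and Feng, Z. (2013). Logistic regression analysis with standardized markers. *Ann. Appl. Statist.* 7.
- Jain, S., White, M. and Radivojac, P. (2017). Recovering true classifier performance in positive-unlabeled learning. *AAAI*.
- John, F. (1948). Extremum problems with inequalities as subsidiary conditions. *Courant Anniversary Volume*.
- Liu, S., Yeh, C.-K., Zhang, X., Tian, Q. and Li, P. (2024). Positive and unlabeled data: model, estimation, inference, and classification. arXiv:2407.09735.
- Ramaswamy, H., Scott, C. and Tewari, A. (2016). Mixture proportion estimation via kernel embeddings of distributions. *ICML*.
- Savage, L. (1971). Elicitation of personal probabilities and expectations. *JASA* 66.
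- Scott, C. (2015). A rate of convergence for mixture proportion estimation, with application to learning from noisy labels. *AISTATS*.
- Tasche, D. (2025). Recalibrating binary probabilistic classifiers. arXiv:2505.19068.
- van der Vaart, A. and Wellner, J. (1996). *Weak Convergence and Empirical Processes*. Springer.
- Ying, C., Jin, J., Zhang, H., Tian, Q., Ma, Y., Li, S. and Zhao, J. (2026). Unsupervised domain adaptation for binary classification with an unobservable source subpopulation. *TMLR*; arXiv:2509.20587.
- Zhang, K., Schölkopf, B., Muandet, K. and Wang, Z. (2013). Domain adaptation under target and conditional shift. *ICML*.
- Zhu, Y., Fjeldsted, A., Holland, D., Landon, G., Lintereur, A. and Scott, C. (2023). Mixture proportion estimation beyond irreducibility. *ICML*.

## A Appendix

### A.1 Proofs for Section 4

**Proof of Proposition 1.** (i) Markov kernels contract total variation, so Assumption 1 gives $\mathrm{TV}(P_{11},P_{01})=\mathrm{TV}(P_{10},P_{00})$. Now use $Q_1-P_{01}=\theta_1(P_{11}-P_{01})$.

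(ii) A candidate value $\vartheta$ forces the missing law to be the signed measure $P^\vartheta=P_{01}+(Q_1-P_{01})/\vartheta$, which has mass one. Its largest integral over tests of $P_{01}$-size $t$ is
$$t+\{\mathrm{ROC}_{P_{01},Q_1}(t)-t\}/\vartheta.$$
ROC curves are continuous on $[0,1]$. Hence this quantity is at most $\mathrm{ROC}_{P_{00},P_{10}}(t)$ for all $t$ exactly when $\vartheta\ge\theta_*$. By (B1), that condition is necessary.

Conversely, it implies $P^\vartheta(B)\le1$ for every set $B$. Taking complements shows that $P^\vartheta$ is a probability measure, and (B1) supplies the kernel.

Finally, $P^\vartheta\ge0$ if and only if $\vartheta\ge\theta_{\rm anc}$, and a mutually singular pair can be sent to any pair of laws. ∎

**Proof of Theorem 1.** *Sufficiency.* Let $\mathcal V_a$ be the span of the $K$ laws in background $a$. It is known, because it is also spanned by $Q_a$ and the observed laws. The linear map $\mathcal V_a\to\mathcal V_b$ sending $P_{ya}$ to $P_{yb}$ is induced by a Markov kernel, as is its inverse. It therefore preserves the total variation norm and the set of probability measures.

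Let $K=2$. The probability measures in $\mathcal V_a$ form a known compact segment. Orient it from the first class to the second. The orientation is known, because one class is observed and $Q_a$ lies strictly between the two. There is only one orientation-preserving affine bijection between two segments. Hence all the maps $\mathcal V_a\to\mathcal V_b$ are known, and each class can be transported from a background where it is observed.

Let $K\ge3$. The total variation unit ball of $\mathcal V_a$ contains a unique ellipsoid of maximal volume (John, 1948). It defines a known inner product on $\mathcal V_a$, and by uniqueness the isometries preserve these inner products. The Gram matrix $\langle P_{ya},P_{y'a}\rangle$ is therefore independent of $a$. All its entries are known, since each pair of labels is observed together somewhere.

Suppose that label $y$ is missing in background $a$. The Gram matrix determines the projection of $P_{ya}$ on the hyperplane spanned by the observed laws, and the length of its normal component. The sign of this component is that of $Q_a$, since $\theta_{ya}>0$. Thus $P_{ya}$ is determined. In both cases, linear independence then determines the proportions.

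*Necessity.* Suppose that a background misses two labels. Take mutually singular classes in all backgrounds. Let the two missing classes be uniform on $[0,u]$ and $(u,1]$, with a fixed total weight split in the ratio $u:(1-u)$. Every $u\in(0,1)$ gives a valid model with the same observable laws.

Suppose that label $y$ is never observed. Fix $y'\ne y$ and replace $P_{ya}$ by $(1-\varepsilon)P_{ya}+\varepsilon P_{y'a}$ in every background. The same kernels work, and for small $\varepsilon$ each $Q_a$ remains a mixture with positive weights.

In the remaining case, $K\ge3$ and each background misses at most one label, but labels 1 and 2, say, are never observed together. Each background then misses exactly one of these two. In every background, let classes 1, 2, 3 have densities
$$1+\cos x,\qquad 1+\sin x,\qquad 1$$
relative to the uniform law on a circle. Let the other classes be distinct point masses off the circle, and take equal weights.

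For a second model, rotate class 2 by $\varepsilon$ wherever it is missing, and class 1 by $-\varepsilon$ wherever it is missing. Any two backgrounds now differ by a rotation of the circle. The spans are unchanged, so for small $\varepsilon$ each $Q_a$ is still a mixture with positive weights. The two models have the same observable laws. ∎

**Proof of Lemma 1.** Let $D_a=P_{1a}g(\widehat S_a)-P_{0a}v(\widehat S_a)$. Substituting (4) and the definition of $Q_a$ gives the identity with $\mathcal E=\tilde\theta_1(D_1-D_0)$. By (3),
$$D_a=2M_a\{S_ag(\widehat S_a)-(1-S_a)v(\widehat S_a)\}=2M_a\{\varphi(\widehat S_a)+\varphi'(\widehat S_a)(S_a-\widehat S_a)\}.$$
Taylor's theorem gives $|D_a-2\mu\varphi|\le\|\varphi''\|_\infty\|\widehat S_a-S_a\|^2_{M_a}$ for both $a$. ∎

### A.2 Proofs for Section 5

Let $\mathcal H$ be the Hilbert space of tuples $h=(h_j)$ with $h_j\in L^2(\mu_{t_j})$, taken modulo constants, with squared norm $V$. Normalized polynomial pairs generate an affine subspace $\mathcal A$ through (4). Let $h^*$ be the element of smallest norm in its closure. Then
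$$V(h^*)=V^*,\qquad V(h-h^*)=V(h)-V^*\quad(h\in\mathcal A).\tag{6}$$
Since $\Delta(s)=4\sigma^2>0$, a pair with $\Delta(g)\ne0$ can be normalized by
$$(\varphi,k)\mapsto\big(\varphi/\Delta(g),\ k-s\,\Delta(k)/\Delta(s)\big).\tag{7}$$

**Proof of Theorem 2.** Put $\rho=r_n+n^{-1/2}$ and $\Lambda=\log n$. Then $\Lambda\rho^2=o(n^{-1/2})$ and $\Lambda^3\rho\to0$.

*Bound on the pilots.* Condition on fold 1. Equation (1) and Chebyshev's inequality give $\tilde\theta_1-\theta_1=O_p(\rho)$. The population version of $\tilde\theta_0$ equals $\theta_0$, and its denominator tends to $4\sigma^2$. Hence $\tilde\theta_0-\theta_0=O_p(\rho)$.

The denominator of $\Psi$ is at least $\theta/2$, so $\Psi$ is Lipschitz when $\theta$ is bounded away from zero. Since $M_1\le N/\theta_1$, we obtain $\|\widehat S_1-S_1\|_{M_1}=O_p(\rho)$.

An empirical law on $[0,1]$ has expected Wasserstein-1 error $O(n^{-1/2})$. The Wasserstein-1 distance between $\widehat\mu_y$ and $\mu_y$ is therefore $O_p(\rho)$.

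*Convergence of $\widehat h$.* Under the last two groups of constraints in Step 4, the functions $g,v,k$ are bounded by $\Lambda$ and are $\Lambda$-Lipschitz, because $g'=(1-s)\varphi''$ and $v'=s\varphi''$. Uniformly over such pairs,
$$|\widehat\Delta(g)-\Delta(g)|+|\widehat\Delta(k)-\Delta(k)|=O_p(\Lambda\rho),\qquad|\widehat V-V|=O_p(\Lambda^2\rho).$$

Fix a normalized pair. We may assume $\varphi(0)=\varphi'(0)=k(0)=0$, since this changes the $h_j$ only by constants. Its image under (7), with $\widehat\Delta$ in place of $\Delta$, converges to it and is feasible with probability tending to one. Thus $\min\widehat V\le V^*+o_p(1)$.

Conversely, apply (7) to the minimizer and replace the pilots by the true proportions. This gives an element of $\mathcal A$. It changes $\widehat h$ by $O_p(\Lambda^2\rho)$ in supremum norm, and changes its variance by $O_p(\Lambda^3\rho)$. Hence $\min\widehat V\to V^*$, and (6) gives $V(\widehat h-h^*)\to0$, both in probability.

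*Asymptotic normality.* Condition on folds 1 and 2. In Lemma 1, both $(P_{11}-P_{01})g(\widehat S_1)-1$ and $(P_{10}-P_{00})k(\widehat S_0)$ are $O_p(\Lambda\rho)$. The bias in Step 5 is therefore $O_p(\Lambda\rho^2)=o_p(n^{-1/2})$.

Since $F_j\le2M_{a_j}$, the conditional variance of
$$\sum_j(\widehat F_j-F_j)\{\widehat h_j(\widehat S_{a_j})-h_j^*(S_{a_j})\}$$
is $O_p\big(\{V(\widehat h-h^*)+\Lambda^2\rho^2\}/n\big)=o_p(1/n)$. Averaging the three rotations gives, with full-sample empirical laws,
$$\widehat\theta_1-\theta_1=\sum_j(\widehat F_j-F_j)h^*_j(S_{a_j})+o_p(n^{-1/2}).$$
The central limit theorem now applies.

*Regularity.* Consider a submodel indexed by $\varepsilon$, with scores $\ell_j$. A balanced posterior is a squared coordinate of the unit vector in the direction $(\sqrt{p_0},\sqrt{p_1})$. Hence any two balanced posteriors satisfy
$$(S-S')^2(p_0'+p_1')\le16\sum_y\big(\sqrt{p_y}-\sqrt{p_y'}\big)^2.$$
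It follows that $S_0$, $U$ and $S_1=\Psi(U,\theta_1)$ move by $O(\varepsilon)$ in the $L^2$ norms of the perturbed model. Also, each $P^\varepsilon_{ya}$ converges in total variation to $P_{ya}$.

Apply Lemma 1 in the perturbed model, using the unperturbed quantities as pilots and any $h\in\mathcal A$. Its right-hand side is $o(\varepsilon)$. Differentiating at zero gives
$$\frac{d\theta_1^\varepsilon}{d\varepsilon}\Big|_{\varepsilon=0}=\sum_jF_j\{h_j(S_{a_j})\ell_j\}.\tag{8}$$
This identity does not use Assumption 2, and it extends to $h^*$ by continuity. Le Cam's third lemma gives regularity. ∎

**Proof of Theorem 3.** We construct a family of submodels and show that its least favorable score, suitably rescaled, lies in the closure of $\mathcal A$.

*The submodels.* Choose $\delta_0,\delta_1\in\mathbb R$ and $m,b_0,b_1\in C^1_c(I)$ with $\mu m=\mu(sm)=0$. For small $\varepsilon$, the map $T_a(s)=s+\varepsilon b_a(s)$ is a diffeomorphism of $I$, and $f_\varepsilon=(1+\varepsilon m)f$ is a density with mean $1/2$. Define
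$$dP_{ya}^\varepsilon=\Big\{e_y(T_a)\frac{f_\varepsilon(T_a)T_a'}{f}\Big\}(S_a)\,dM_a,\qquad\theta_a^\varepsilon=\theta_a+\varepsilon\delta_a.$$
The new balanced posterior is $T_a(S_a)$, and it has density $f_\varepsilon$ in both backgrounds. By (B2), Assumption 1 holds.

The likelihood ratios $dF_j^\varepsilon/dF_j$ are bounded away from zero and have bounded continuous derivatives in $\varepsilon$. The submodel is therefore differentiable in quadratic mean. With $a=a_j$ and $t=t_j$, its scores are the following functions of $S_a$:
$$\ell_j=m+\frac{(fb_a)'}f+b_a\frac{e_t'}{e_t}+\mathbf 1\{j=\cdot a\}\,\delta_a\frac{e_1-e_0}{e_t}.$$

Let $J^*$ be the infimum of the information $\sum_j\lambda_j\mu_{t_j}\ell_j^2$ over submodels with $\delta_1=1$. By (8) and Cauchy–Schwarz, $J^*\ge1/V^*$. By the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5), such a submodel with information $J$ forces local asymptotic risk at least $1/J$. It thus suffices to show that $1/J^*\ge V^*$.

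Let $\ell^*$ minimize the information over the closure of the affine set of scores with $\delta_1=1$, and put $h_j=\lambda_j\ell_j^*/J^*$. Then $V(h)=1/J^*$. By orthogonality,
$$\sum_j\mu_{t_j}(h_j\ell_j)=\delta_1\quad\text{for every submodel above.}\tag{9}$$
It remains to show that $h$ lies in the closure of $\mathcal A$.

*The form of $h$.* Define
$$g_a=\sum_{j:a_j=a}t_jh_j,\qquad v_a=-\sum_{j:a_j=a}(1-t_j)h_j,\qquad\varphi_a=sg_a-(1-s)v_a.$$
Taking only $b_a$ nonzero in (9) gives
$$\int_I\{\varphi_a(fb_a)'+(g_a+v_a)fb_a\}\,ds=0.$$
The product $fb_a$ ranges over $C_c^1(I)$. Hence $\varphi_a$ has a locally absolutely continuous version with $\varphi_a'=g_a+v_a$. Solving the two linear equations gives
$$g_a=\varphi_a+(1-s)\varphi_a',\qquad v_a=s\varphi_a'-\varphi_a.$$

Taking only $m$ nonzero shows that $\varphi_0+\varphi_1$ is affine. Consequently $g_0+g_1$ and $v_0+v_1$ are constant.

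Set $\varphi=\varphi_1/\theta_1$ and $k=h_{\cdot0}$, and define $g,v$ by (3). Up to constants, the preceding relations read
$$\theta_1h_{\cdot1}=\theta_1g,\qquad h_{01}+(1-\theta_1)h_{\cdot1}=-\theta_1v,$$
$$h_{10}+\theta_0k=-\theta_1g,\qquad h_{00}+(1-\theta_0)k=\theta_1v.$$
This is exactly (4). Varying $\delta_1$ and $\delta_0$ in (9) gives $\Delta(g)=1$ and $\Delta(k)=0$.

*Truncation.* Fix versions of $\varphi'$ and $k$, and define $h$ everywhere on $I$ by (4). For $u\in I$, continue $\varphi$ to the right of $u$ with slope $\varphi'(u)$, and continue $k$ as a constant. By (3), this replaces each $h_j(s)$ by $h_j(u)$ for $s>u$. The squared $L^2$ error, summed over $j$, is at most
$$2\sum_j\int_{s>u}h_j^2\,d\mu_{t_j}+2B(u),\qquad B(u)=\sum_jh_j(u)^2\mu_{t_j}((u,1]).$$
The first term vanishes as $u\uparrow\sup I$.

Since $e_t/e_1$ is nonincreasing, $\mu_t((u,1])\le\{e_t(u)/e_1(u)\}\mu_1((u,1])$. Therefore
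$$\int_IB(u)\,\frac{\mu_1(du)}{\mu_1((u,1])}\le\sum_j\mu_{t_j}h_j^2<\infty.$$
The integrating measure has infinite mass near $\sup I$. Hence $B(u)\to0$ along some sequence $u\uparrow\sup I$. The same argument with $\mu_0$ handles the left endpoint.

*Polynomial approximation.* After truncation at both ends, $\varphi'$ and $k$ are square integrable for the sum of $\mu$ and Lebesgue measure on $[0,1]$. Approximate them by polynomials in that space. The corresponding primitives converge uniformly to $\varphi$, so $g,v,k$ converge in $L^2(\mu)$. Since $\mu_t\le2\mu$, the tuples converge in $\mathcal H$, and they still converge after normalization by (7).

Thus $h$ lies in the closure of $\mathcal A$, and $1/J^*=V(h)\ge V^*$. ∎

**Proof of (5) and Corollary 1.** In the oracle's model, perturb the two class laws freely by bounded functions of their balanced posterior, and perturb the two proportions. The projection leading to (9) now forces the functions on the positive and negative samples to be, up to constants,
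$$-\theta_1g-\theta_0k\qquad\text{and}\qquad-(1-\theta_1)g-(1-\theta_0)k,$$
with $\Delta(g)=1$ and $\Delta(k)=0$. Conversely, differentiating the two mixture equations shows that every such tuple satisfies (8) in that model. This proves (5).

In (4), $h_{00}+h_{01}=-(1-\theta_1)g-(1-\theta_0)k$. Cauchy–Schwarz then gives $V_{\rm or}\le V^*$.

For the upper bound, take $\varphi=s^2$ and $k=0$, so that $g=2s-s^2$ and $v=s^2$. Then
$$\Delta(g)=4\int(s-\tfrac12)^2(\tfrac32-s)\,d\mu\ge2\sigma^2.\tag{10}$$
Also $|h_j(s)-h_j(\frac12)|\le\frac32|s-\frac12|$, so $\mathrm{Var}_{t_j}h_j\le\frac92\sigma^2$. After normalization,
$$V^*\le\frac{9}{8\sigma^2}\sum_{j\ne\cdot0}\lambda_j^{-1}.$$
On the other hand, any $g$ with $\Delta(g)=1$ satisfies
$$1\le\mathrm{Var}_{\theta_1}(g)\int\frac{(e_1-e_0)^2}{e_{\theta_1}}\,d\mu\le\frac{8\sigma^2\,\mathrm{Var}_{\theta_1}(g)}{\min(\theta_1,1-\theta_1)}.$$
This bounds the first term of (5) from below and gives the stated ratio.

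As $\lambda_{00},\lambda_{01}\to\infty$, both $V^*$ and $V_{\rm or}$ decrease to an infimum of the first three terms of (5). For $V^*$, the function $k$ is any polynomial and $g$ is any polynomial with $g'(1)=0$, subject to normalization. Both families are dense in $C[0,1]$ by the Stone–Weierstrass theorem. The two limits therefore agree, and they are positive. ∎

**Proof of Theorem 4.** *Upper bound.* We drop the primes. Run Steps 2, 3 and 5 with the given classifiers, $k=0$ and $\varphi=s^2/\widehat\Delta(2s-s^2)$, and clip the result to $[0,1]$. The pilot $\tilde\theta_0$ is not needed. By (10),
$$\Delta(2s-s^2)\ge2\sigma^2\ge\mathrm{TV}(P_{10},P_{00})^2/2,$$
which is bounded below on $\mathcal P(r)$.

For small $r_0$, the empirical denominators and $\tilde\theta_1$ are therefore bounded below outside an event of probability $O(1/n)$. Off that event, all first-order errors in Lemma 1 are at most $C(r+Z_n)$, where $Z_n$ collects the fold-2 sampling errors and $EZ_n^2=O(1/n)$. The conditional bias is at most $C(r+Z_n)^2$ and the conditional variance is $O(1/n)$, uniformly over the class.

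*The lower bound $n^{-1/2}$.* Increase only $\theta_1$, by $cn^{-1/2}$. Since $|\partial U/\partial\theta_1|\le1/\theta_1$, the new model belongs to $\mathcal P(r)$ for small $c$. Its $\chi^2$ divergence per target observation is at most $c^2/\{n\theta_1(1-\theta_1)\}$. Le Cam's two-point bound applies.

*The lower bound $r^2$.* We hide a larger proportion in fine oscillations of the posterior. Let $\theta'=\theta_1+r^2<1$ and $Q'=(1-\theta')P_{01}+\theta'P_{11}$.

Toss a fair coin $G$. Draw $Z$ from $P_{01}$ if $G=0$, and from $Q'$ if $G=1$. Let $X=Z$ with probability $\theta_1/\theta'$, and otherwise let $X$ be a fresh draw from $P_{01}$. Given $G=0$ and $G=1$, the laws of $X$ are $P_{01}$ and $Q_1$. Thus $X\sim N$, and $\widetilde U=\mathrm{pr}(G=1\mid Z)$ satisfies $E(\widetilde U\mid X)=U(X)$.

Write $d=p_{11}-p_{01}$. At mixing proportion $\theta$, the variance of the balanced posterior is $\frac18\int\theta^2d^2/(2p_{01}+\theta d)$. Its derivative in $\theta$ is $\frac18\int (2z-z^2)\,d$, where $z=\theta d/(2p_{01}+\theta d)\in[-1,1]$. This is at most $3/4$, so
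$$E\widetilde U^2-\|U\|_N^2\le\tfrac34r^2.\tag{11}$$

Since $N$ is atomless, identify $(\mathbb R^q,N)$ with the Lebesgue unit interval, up to null sets. Divide it into $m$ equal cells. Let $H_i$ be the quantile function of $\widetilde U$ given that $X$ lies in cell $i$. With independent uniform variables $\omega_i$, define
$$U_\omega(x)=H_i\big((mx+\omega_i)\bmod1\big)\quad\text{on cell }i.$$
For every $\omega$, the law of $U_\omega$ under $N$ is that of $\widetilde U$. Let $\overline U$ be the cellwise average of $U$. It is also the cellwise average of $U_\omega$, and $E_\omega U_\omega(x)=\overline U(x)$. Therefore
$$\|U_\omega-\overline U\|_N^2=E\widetilde U^2-\|\overline U\|_N^2.$$
As $m\to\infty$, we have $\overline U\to U$ in $L^2(N)$. By (11), $\|U_\omega-U\|_N\le r$ for all $\omega$ once $m$ is large.

Keep background 0 unchanged, and set
$$dP^\omega_{01}=2(1-U_\omega)\,dN,\qquad dQ_1^\omega=2U_\omega\,dN.$$
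By (B2), there are kernels in both directions between $(P_{01},Q')$ and $(P_{01}^\omega,Q_1^\omega)$. Let $P_{11}^\omega$ be the image of $P_{11}$. By linearity, $Q_1^\omega=(1-\theta')P^\omega_{01}+\theta'P_{11}^\omega$, and the reverse kernel sends $P_{11}^\omega$ to $P_{11}$. Each $\omega$ thus gives a model in $\mathcal P(r)$ with proportion $\theta'$.

Fix $n$. The joint density of the background-1 observations, relative to the product of copies of $N$, is at most $2^{n_{01}+n_{\cdot1}}$. When the observations lie in distinct cells, its average over $\omega$ is the product density built from $\overline U$. As $m\to\infty$, the probability of a shared cell tends to zero and $\overline U\to U$. The mixture over $\omega$ therefore converges in total variation to the reference law of the data. The two proportions differ by $r^2$, so the minimax risk is at least $r^2/2$. ∎
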